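# Many-band random matrices: freezing of spectral fluctuations at twice the Hausdorff dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global spectral fluctuations of β ensembles are studied when the number of allowed bands grows without bound, the matrix dimension $N$ being sent to infinity first. The bands shrink to an arbitrary compact set $K$ of zero length. For off-critical analytic potentials with rationally independent filling fractions, it is proved that the smallest limit point of $\operatorname{Var}\operatorname{Tr}H$ undergoes a phase transition at $\beta=2\dim K$, where $\dim$ is the Hausdorff dimension. This limit point is the counterpart of the even-$N$ value in the two-band model. Below the transition it stays bounded away from zero. Above the transition it tends to zero, and all Lipschitz linear statistics freeze with it. For symmetric self-similar Cantor sets, the critical point itself is shown to be frozen and the transition to be continuous. The main tool is a bound, uniform in the number of bands, which is obtained from the unitary ensemble by interpolating fermionic operators.

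## I. Introduction

Consider $N$ eigenvalues with joint density

$$
P(x_1,\dots,x_N)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_{i}e^{-\beta NV(x_i)/2},\qquad \beta>0. \tag{1}
$$

We write $\operatorname{Tr}f(H)=\sum_i f(x_i)$ for every β. The eigenvalues are confined to a finite union of compact intervals, near which $V$ is real analytic. The equilibrium (Dyson) measure $\mu_V$ is supported on a *finite-band set* $E=E_1\cup\dots\cup E_n$, a finite union of disjoint compact intervals of positive length.

We call $V$ *regular* if it is off-critical in the usual sense. That is, the equilibrium density is positive inside the bands, it behaves as a square root at soft edges and as an inverse square root at hard walls, and the effective potential attains its minimum only on $E$. We call $V$ *generic* if, in addition, the filling fractions $\epsilon_j=\mu_V(E_j)$ are linearly independent over the rationals. Every finite-band set supports a generic ensemble: confine the eigenvalues to $E$ and give $V$ suitable small constant values on the bands.

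For one band, smoothed correlations are universal and linear statistics are Gaussian [1]. For two symmetric bands $D^-\le|x|\le D^+$ and $\beta=2$, Kanzieper and Freilikher [2] found that the correlator depends on the parity of $N$ (see also [3]). In particular,

$$
\operatorname{Var}\operatorname{Tr}H=c_N^2,\qquad c_N\simeq\tfrac12\left[D^+-(-1)^ND^-\right], \tag{2}
$$

where $c_N$ is the recurrence coefficient of the orthogonal polynomials. Bonnet, David and Eynard [4] traced the effect to the fact that each band holds an integer number of eigenvalues. The resulting limit law, a Gaussian plus a lattice Gaussian, has been established for a fixed number of bands and all β [5–7].

These results leave open how strong the dependence on $N$ becomes when there are many bands. The lattice Gaussian is then an interacting system with many degrees of freedom. For equally spaced bands it is a discrete Gaussian chain with inverse-square interaction. That chain has a roughening transition [8], which Schmid's duality argument [9] places at the value corresponding to $\beta=2$. Garban [10] treated its high-temperature phase, as well as integer constraints on sufficiently dilute fractal sets. Exact critical points are known for hierarchical models [11].

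The aim of this paper is to locate the transition for an arbitrary limiting spectrum of zero length. No periodicity, self-similarity or weak coupling is assumed.

Let $K\subset\mathbb R$ be compact. For each $k$ take a regular potential whose support $E^{(k)}$ contains $K$, and suppose that $E^{(k)}\to K$ in the Hausdorff metric. For the $k$th potential put

$$
v_k^-(\beta)=\liminf_{N\to\infty}\operatorname{Var}\operatorname{Tr}H,\qquad v_k^+(\beta)=\limsup_{N\to\infty}\operatorname{Var}\operatorname{Tr}H .
$$

These generalize the even and the odd value in Eq. (2).

**Theorem 1.**

1. *If $\beta<2\dim K$, then $\inf_k v_k^-(\beta)>0$.*
2. *If the potentials are generic, $K$ has zero length and $\beta>2\dim K$, then $v_k^-(\beta)\to0$.*
3. *If the potentials are generic and $\dim K>0$, then $\inf_k v_k^+(\beta)>0$ for every β.*

Thus above $\beta=2\dim K$ the parity effect becomes complete. Along suitable dimensions $N$ the fluctuations disappear, while along others they persist. In the orthogonal class, $\beta=1$, the critical dimension of the spectrum is $1/2$.

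Iterating the symmetric splitting of one band into two gives the Cantor set $K_\lambda$, $0<\lambda<1/2$. One starts from $[0,1]$ and repeatedly keeps the two outer parts of relative length λ. Its dimension is $d=\log2/\log(1/\lambda)$.

**Theorem 2.** *Let $K=K_\lambda$ and let the potentials be generic. Then $v_k^-(\beta)\to0$ if and only if $\beta\ge2d$. Moreover, $\limsup_k v_k^-(\beta)\to0$ as $\beta\uparrow2d$.*

The threshold has an energy–entropy explanation. Moving one eigenvalue between distant bands of length $r$ costs a factor $r^\beta$, and there are $r^{-2\dim K}$ such moves. The difficulty is to show that screening by the other displaced eigenvalues does not shift the threshold.

## II. General relations

Write

$$
I(\nu,\nu')=\iint\log\frac1{|x-y|}\,d\nu(x)\,d\nu'(y),\qquad I(\nu)=I(\nu,\nu).
$$

This is a scalar product on compactly supported signed measures of finite energy that are *neutral*, meaning of total mass zero. Let $\mathcal H$ be the completion. For a compactly supported Lipschitz function φ on the plane and neutral ν, the Cauchy–Schwarz inequality gives

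$$
\Big(\int\phi\,d\nu\Big)^2\le\frac{I(\nu)}{2\pi}\int_{\mathbb R^2}|\nabla\phi|^2. \tag{3}
$$

Hence, if $f$ is Lipschitz on an interval of length $R$, there is $\tau_f\in\mathcal H$ with $I(\tau_f)\le CR^2\operatorname{Lip}(f)^2$ such that $\int f\,d\nu=I(\nu,\tau_f)$ for all neutral ν on that interval.

Let $G=W\oplus\Lambda$, where $W$ is a closed subspace of $\mathcal H$ and Λ is a lattice of finite rank orthogonal to $W$. The *Gaussian field on $G$* is

$$
\mathcal N[\tau]=\xi[\tau]+I(\ell,\tau),\qquad\tau\in\mathcal H. \tag{4}
$$

Here ξ is a centered Gaussian field with $\mathbb E\,\xi[\tau]^2=\beta^{-1}I(\Pi_W\tau)$, and $\Pi_W$ is the orthogonal projection on $W$. The point $\ell\in\Lambda$ is independent of ξ and has probability proportional to $e^{-\beta I(\ell)/2}$. If $\ell$ ranges over a coset $\Lambda+c$ instead, we call the field *shifted*.

For a finite-band set $E$, let $W(E)$ be the closed span of the measures on $E$ that are neutral on every band. For $q\in\mathbb R^n$ with $\sum q_j=0$, let $\sigma_q$ be the measure of least energy on $E$ with $\sigma_q(E_j)=q_j$. It is linear in $q$ and orthogonal to $W(E)$. Let $\Lambda(E)$ consist of the $\sigma_q$ with integer $q$, and put $G(E)=W(E)\oplus\Lambda(E)$.

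The group $G(E)$ contains every neutral measure of finite energy on $E$ that has integer mass on each band. In particular, $E\subset F$ implies $G(E)\subset G(F)$. We denote by $X_E$ the variable $\mathcal N[\tau_f]$ for $f(x)=x$ and the unshifted field on $G(E)$.

We use the following known result, written in electrostatic form.

**Limit theorem** ([6]; [7], Theorems 1.5 and 1.6, which include hard walls). *Let $V$ be regular. There are a linear functional $b$ and a vector $w$ with $\sum w_j=0$, where $w=0$ if $\beta=2$, with the following property. Let $N\to\infty$ so that $N\epsilon+w\to c$ modulo $\mathbb Z^n$. Then, for real analytic $f$,*

$$
\operatorname{Tr}f(H)-N\int f\,d\mu_V-b(f)\ \longrightarrow\ \xi[\tau_f]+\int f\,d\sigma_q
$$

*in law, with convergence of Laplace transforms. Here ξ is the Gaussian field on $W(E)$. The vector $q\in\mathbb Z^n-c$ has zero sum, is independent of ξ, and has weight $e^{-\beta I(\sigma_q)/2}$.*

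The next lemma collects standard facts. Parts (c) and (d) are versions of the correlation inequalities of Ref. [12]. Proofs are given in Appendix A.

**Lemma 1.** *Let $\mathcal N$ be the unshifted field on $G$, and let $\varphi_G(\tau)=\mathbb Ee^{i\mathcal N[\tau]}$.*

*(a) $\mathbb Ee^{\mathcal N[\tau]}\le e^{I(\tau)/2\beta}$.*

*(b) For $\rho\in G$, the field $\mathcal N+I(\rho,\cdot)$ has density $e^{\beta\mathcal N[\rho]-\beta I(\rho)/2}$ with respect to $\mathcal N$.*

*(c) $\varphi_G\ge0$, and $\varphi_G$ dominates the modulus of the characteristic function of every shifted field.*

*(d) $\varphi_G$ decreases when $G$ is enlarged or β is lowered. If $G$ is a lattice, $\varphi_G$ increases when $I$ is replaced in the weight by a larger quadratic form.*

For $0<p<2$ one has $|x|^p=c_p\int_0^\infty(1-\cos tx)\,t^{-1-p}dt$. Part (d) therefore shows that

$$
\mathbb E|X_E|^p\ \text{ increases with }E\text{ and decreases with }\beta,\qquad 0<p\le2. \tag{5}
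$$

By (c), a shift can only increase the variance. For generic $V$, every shift occurs along some subsequence, by Kronecker's theorem. Hence

$$
\liminf_{N\to\infty}\operatorname{Var}\operatorname{Tr}H\ge\mathbb EX_E^2,\quad\text{with equality for generic }V. \tag{6}
$$

The problem is thus to estimate $X_E$ uniformly in the number of bands. Let $\mathcal M^s(E)=\inf\sum_i|J_i|^s$ be the Hausdorff content, the infimum being taken over all covers of $E$ by intervals $J_i$.

**Theorem 3.** *Let $E$ be a finite-band set.*

*(a) If $0<\beta\le2$, then*

$$
\mathbb E|X_E|^\beta\le\beta^{-\beta/2}\,\mathcal M^{\beta/2}(E)^2. \tag{7}
$$

*(b) If $\beta/2<s\le1$, $E\subset[0,1]$ and $\mathcal M^s(E)\ge h>0$, then $\mathbb P(X_E\ge\delta)\ge\delta$, where $\delta>0$ depends only on β, $s$ and $h$.*

For even $N$, the coefficient $c_N$ in Eq. (2) equals $|E|/4$, which is the analytic capacity of $E$ [13]. For reflectionless Jacobi matrices on general sets, $|E|/4$ is known to be a lower bound for the recurrence coefficients [14]. Equation (7) may be viewed as a β-dependent form of Painlevé's bound of analytic capacity by length.

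## III. Mapping onto the unitary ensemble

The lattice weights at β are the weights at $\beta=2$ raised to the power $\beta/2$. We exploit this by measuring the free-fermion wave function of the unitary ensemble in a mixed norm.

### A. An inequality for fermionic operators

Let $F=F_1\cup\dots\cup F_n$ be a finite-band set. The space $\bigwedge^NL^2(F)$ is the orthogonal sum of sectors with given filling numbers $\mathbf m=(m_1,\dots,m_n)$. Write $\Psi_{\mathbf m}$ for the components of a vector Ψ, and define

$$
\|\Psi\|_p^p=\sum_{\mathbf m}\|\Psi_{\mathbf m}\|^p,\qquad \|f\|_p^p=\sum_j\|f_j\|^p,\qquad f_j=f\,1_{F_j}.
$$

Norms without a subscript are $L^2$ norms. Let $a^*(f)$ be exterior multiplication by $f$, and let $a(f)$ be its adjoint.

**Lemma 2.** *For $0<p\le2$, both $\|a^*(f)\Psi\|_p$ and $\|a(f)\Psi\|_p$ are at most $\|f\|_p\|\Psi\|_p$.*

*Proof.* For $p=2$ this follows from the anticommutation relations.

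For $p\le1$, write $(a^*(f)\Psi)_{\mathbf m}=\sum_ja^*(f_j)\Psi_{\mathbf m-e_j}$, where $e_j$ is the $j$th unit vector. Then use the triangle inequality and the subadditivity of $t^p$.

For $1<p<2$, let $u_j$, $\psi_{\mathbf m}$ and $\chi_{\mathbf m'}$ be the normalized nonzero components of $f$, Ψ and $a^*(f)\Psi$. Consider the bilinear map of complex sequences

$$
(\alpha,\gamma)\longmapsto\Big(\Big\langle\chi_{\mathbf m'},\ \sum_j\alpha_ja^*(u_j)\sum_{\mathbf m}\gamma_{\mathbf m}\psi_{\mathbf m}\Big\rangle\Big)_{\mathbf m'} .
$$

By the two cases already treated, it has norm at most one from $\ell^1\times\ell^1$ to $\ell^1$ and from $\ell^2\times\ell^2$ to $\ell^2$. The multilinear Riesz–Thorin theorem [15] gives norm at most one from $\ell^p\times\ell^p$ to $\ell^p$. Now take $\alpha_j=\|f_j\|$ and $\gamma_{\mathbf m}=\|\Psi_{\mathbf m}\|$. The proof for $a(f)$ is the same. ∎

### B. Proof of Theorem 3(a)

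First let $F=T^{-1}([-2,2])$ be the full complex preimage of $[-2,2]$ under a real polynomial $T$. Put

$$
S=\sum_j|F_j|^{\beta/2}.
$$

Consider the ensemble (1) with $\beta=2$, $V=0$ and hard walls at the edges of $F$. It is regular, and its filling fractions are multiples of $1/\deg T$. Its density is proportional to $|\Psi|^2$, where

$$
\Psi=1\wedge x\wedge\dots\wedge x^{N-1}.
$$

Denote its law by $\mathbb P_N$, so that $\|\Psi_{\mathbf m}\|^2=\|\Psi\|^2\,\mathbb P_N(\mathbf m)$. We let $N\to\infty$ through multiples of $\deg T$. The limit field is then unshifted.

Write $T=B_0+B_0^{-1}$ with $|B_0|<1$ off $F$, and put $B=B_0^{N/\deg T}$. Then $f=B+B^{-1}$ is a polynomial,

$$
f=\kappa\,(x^N-t_Nx^{N-1}+\cdots),
$$

and $|f|\le2$ on $F$. Also $B(z)\sim\kappa^{-1}z^{-N}$ at infinity.

On $F$ define $g(x)=-\pi^{-1}\operatorname{Im}B(x+i0)$, so that $|g|\le1/\pi$. Integrating $z^iB(z)$ around $F$ gives

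$$
\int_Fx^ig\,dx=\kappa^{-1}\delta_{i,N-1},\qquad 0\le i\le N-1 .
$$

Thus $a^*(f)a(g)$ replaces the last factor of Ψ by $f/\kappa$. Multiplication by $\sum_ix_i$ replaces it by $x^N$. Therefore

$$
(\operatorname{Tr}H-t_N)\Psi=a^*(f)\,a(g)\,\Psi. \tag{8}
$$

Lemma 2 with $p=\beta$ gives

$$
\Gamma(F):=\limsup_N\frac{\|a(g)\Psi\|_\beta^\beta}{\|\Psi\|_\beta^\beta}\le\pi^{-\beta}S. \tag{9}
$$

Applying it once more, now to Eq. (8), we obtain

$$
\limsup_N\frac{\sum_{\mathbf m}\mathbb E_N[(\operatorname{Tr}H-t_N)^2;\mathbf m]^{\beta/2}}{\sum_{\mathbf m}\mathbb P_N(\mathbf m)^{\beta/2}}\le2^\beta S\,\Gamma(F). \tag{10}
$$

We pass to the limit in Eq. (10). Put $q=\mathbf m-N\epsilon$, and let $p_\beta(q)\propto e^{-\beta I(\sigma_q)/2}$ be the unshifted lattice law.

The limit theorem applies to linear combinations of $x$ and the indicators of the bands. It shows that $\mathbb P_N(\mathbf m)\to p_2(q)$, with exponential tails uniformly in $N$. The denominator in Eq. (10) therefore tends to $\sum_qp_2(q)^{\beta/2}$.

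It also shows that, given $q$, the centered trace converges with its moments to a Gaussian. That Gaussian has mean $d_q=\int x\,d\sigma_q$ and a variance $\varsigma^2$ independent of $q$. Pass to a subsequence along which the correspondingly centered $t_N$ tends to some $t\in[-\infty,\infty]$. Since $p_\beta\propto p_2^{\beta/2}$, Fatou's lemma gives

$$
\sum_qp_\beta(q)\left[\varsigma^2+(d_q-t)^2\right]^{\beta/2}\le2^\beta S\,\Gamma(F).
$$

In particular, $t$ is finite.

At the given β, the variable $X_F$ conditioned on $q$ has mean $d_q$ and variance $2\varsigma^2/\beta$. Its characteristic function is nonnegative, so the integral formula for $|x|^p$ gives $\mathbb E|X_F|^\beta\le\mathbb E|X_F-t|^\beta$. For $\beta=2$ this inequality is immediate. Jensen's inequality, applied conditionally on $q$, now yields

$$
\mathbb E|X_F|^\beta\le(8/\beta)^{\beta/2}\,S\,\Gamma(F)\le\beta^{-\beta/2}S^2, \tag{11}
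$$

where we used $8<\pi^2$.

Now let $E$ be arbitrary, and cover it by finitely many open intervals $J_i$. Since $\beta/2\le1$, merging intervals that overlap or touch does not increase $\sum|J_i|^{\beta/2}$. Any finite-band set can be turned into a polynomial preimage by an arbitrarily small enlargement of its bands [16]. Apply Eq. (11) to such an enlargement of the merged cover, and use Eq. (5). This proves Eq. (7). ∎

## IV. Fluctuating phase

To prove Theorem 3(b), we move one eigenvalue from a random point on the left of $E$ to a random point on the right. We show that the density of the modified law is bounded in $L^{1+\theta}$ for some $\theta>0$. The estimate follows Kahane's moment argument for multiplicative chaos [17]. It applies here because it needs only parts (a) and (b) of Lemma 1. Constants in this section depend only on β, $s$ and $h$.

By Frostman's lemma [18], $E$ carries a probability measure μ with $\mu(J)\le A|J|^s$ for all intervals $J$, where $A$ depends only on $h$. Let $\mu_+$ and $\mu_-$ be the normalized restrictions of μ to the rightmost and the leftmost third of its mass. Their supports are at distance at least $\delta_0=(3A)^{-1/s}$.

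Fix $\eta<\delta_0/4$ smaller than the length of every band. Cover $E$ by finitely many intervals of length η contained in $E$. For $x\in E$, let $\rho_x$ be the uniform probability measure on one of these intervals that contains $x$. Then $\tau_{xy}=\rho_x-\rho_y$ belongs to $G(E)$. Put

$$
R_{xy}=e^{\beta\mathcal N[\tau_{xy}]-\beta I(\tau_{xy})/2},\qquad Y=\iint R_{xy}\,d\mu_+(x)\,d\mu_-(y).
$$

The shift by $\tau_{xy}$ increases the symmetric variable $X_E$ by at least $\delta_0/2$. Lemma 1(b) therefore gives

$$
\mathbb E[Y;\,X_E\ge\delta_0/2]\ge\tfrac12. \tag{12}
$$

Choose $0<\theta<1$ with $\beta(1+\theta)/2<s$. By Eq. (12) and Hölder's inequality, it suffices to prove that $\mathbb EY^{1+\theta}\le C$. By Lemma 1(b) again, $\mathbb EY^{1+\theta}$ is the average over $(x,y)$ of

$$
\mathbb E\Big(\iint R_{x'y'}\,e^{\beta I(\tau_{xy},\tau_{x'y'})}\,d\mu_+(x')\,d\mu_-(y')\Big)^\theta. \tag{13}
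$$

Split the inner integral into the sets

$$
D=\{r/2<|x-x'|+\eta\le r,\quad r'/2<|y-y'|+\eta\le r'\},
$$

where $r$ and $r'$ are dyadic numbers in $[\eta,2]$. Put $u=rr'$. Then $(\mu_+\otimes\mu_-)(D)\le Cu^s$.

Let ω be the uniform probability measure on $[x-r,x+r]$ minus the one on $[y-r',y+r']$. Two uniform probability measures on intervals of lengths $l,l'$, with centers at distance $z$, have mutual energy $-\log(z+l+l')+O(1)$. Hence, for $(x',y')\in D$, each of the three quantities

$$
I(\omega),\qquad I(\omega,\tau_{x'y'}),\qquad I(\tau_{xy},\tau_{x'y'})
$$

equals $\log(1/u)+O(1)$.

Let $M=\iint_DR_{x'y'}\,d\mu_+d\mu_-$. Lemma 1(a) gives

$$
\mathbb E\,Me^{-(1-\theta)\beta\mathcal N[\omega]}\le Cu^{s+\beta(1-\theta^2)/2},\qquad \mathbb E\,e^{\theta\beta\mathcal N[\omega]}\le Cu^{-\beta\theta^2/2}.
$$

By Hölder's inequality, $\mathbb EM^\theta$ is at most the first expectation to the power θ times the second to the power $1-\theta$. Thus

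$$
\mathbb EM^\theta\le Cu^{\theta[s+\beta(1-\theta)/2]} .
$$

The function $t^\theta$ is subadditive, and the extra exponential factor in Eq. (13) is at most $Cu^{-\beta}$ on $D$. The expression (13) is therefore bounded by

$$
C\sum_{r,r'}(rr')^{\theta[s-\beta(1+\theta)/2]}\le C .
$$

This proves Theorem 3(b). ∎

## V. Freezing transition

### A. Proof of Theorem 1

After an affine change of variable we may assume that all $E^{(k)}$ lie in $[0,1]$.

(1) Choose $s$ with $\beta/2<s<\dim K$. Then $\mathcal M^s(E^{(k)})\ge\mathcal M^s(K)>0$. Apply Theorem 3(b) and Eq. (6).

(2) Put $\beta'=\min(\beta,2)$. The hypotheses give $\mathcal M^{\beta'/2}(K)=0$. Every finite open cover of $K$ covers $E^{(k)}$ for large $k$, so $\mathcal M^{\beta'/2}(E^{(k)})\to0$.

By Eq. (7), $X_{E^{(k)}}\to0$ in probability at $\beta'$. These variables are uniformly sub-Gaussian by Lemma 1(a), so their variances tend to zero. Equations (5) and (6) complete the proof.

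(3) Put $\Theta(c)=\sum_{\ell\in\Lambda+c}e^{-\beta I(\ell)/2}$ with $\Lambda=\Lambda(E^{(k)})$. In orthonormal coordinates, the covariance matrix of the lattice part of the shifted field is $\beta^{-1}+\beta^{-2}\operatorname{Hess}\log\Theta(c)$. The Hessian has zero mean over $c$, by periodicity.

The limiting variance of the trace, averaged over shifts, is therefore

$$
\beta^{-1}\sup_\nu\frac{\big(\int x\,d\nu\big)^2}{I(\nu)},
$$

where ν ranges over all neutral measures of finite energy on $E^{(k)}$. Every shift occurs along a subsequence, so $v_k^+$ is at least this number. If $\dim K>0$, Frostman's lemma supplies such a measure ν on $K$ with $\int x\,d\nu\ne0$. It serves for all $k$. ∎

Freezing of the trace forces all Lipschitz statistics to freeze. The factor $(x_j-x_i)_+^\beta$ is a log-concave function of $x_j-x_i$, so the ordered eigenvalues satisfy the FKG inequality [19]. Apply it to the two increasing functions $\operatorname{Lip}(f)\operatorname{Tr}H\pm\operatorname{Tr}f(H)$. This gives, for every $N$,

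$$
\operatorname{Var}\operatorname{Tr}f(H)\le\operatorname{Lip}(f)^2\operatorname{Var}\operatorname{Tr}H .
$$

In case (2), the whole smoothed density–density correlator therefore vanishes along the same dimensions $N$.

### B. Critical point: proof of Theorem 2

Put $\beta=2d<2$. Let Σ be the infimum of $\mathbb EX_F^2$ over finite-band sets $F$ that contain $K_\lambda$ in their interior. It suffices to prove that $\Sigma=0$.

Indeed, each such $F$ contains $E^{(k)}$ for large $k$, and $\mathbb EX_F^2$ is continuous in β. By Eqs. (5) and (6), $\Sigma=0$ therefore gives both freezing at $\beta=2d$ and the statement about $\beta\uparrow2d$. The other values of β are covered by Theorem 1.

Suppose that $\Sigma>0$. The $k$th stage of the construction of $K_\lambda$ has $n=2^k$ intervals of length $r=\lambda^k$, and $nr^{\beta/2}=1$. Move each endpoint outward by a positive amount not exceeding $(1-2\lambda)r/4$, so as to obtain a polynomial preimage $F$. Then $S\le2$. By Eq. (11) and Lemma 1(a), we reach a contradiction once we show that $\Gamma(F)\to0$ as $k\to\infty$.

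Use the notation of Sec. III B. Normalize $\|\Psi\|_\beta=1$, so that $\|\Psi_{\mathbf m}\|^\beta$ is a probability law $\mathbb Q_N$. Put $\Phi=a(g)\Psi$ and

$$
t_j(\mathbf m)=\frac{\sqrt r\,\|\Psi_{\mathbf m}\|}{\|\Phi_{\mathbf m-e_j}\|},
$$

with $t_j=\infty$ if $m_j=0$. Fix $0<\eta<1$. Call a sector $\mathbf m'$ of Φ *diffuse* if $t_j(\mathbf m'+e_j)<\eta$ for every $j$.

*Diffuse sectors.* For dyadic $y$, consider the diffuse sectors with $y\le\|\Phi_{\mathbf m'}\|<2y$. They receive contributions only from components with $\sqrt r\,\|\Psi_{\mathbf m}\|<2\eta y$. Apply the $L^2$ bound for $a(g)$ to the sum of those components, using $\|g\|^2\le nr$. Summation over $y$ gives

$$
\sum_{\rm diffuse}\|\Phi_{\mathbf m'}\|^\beta\le nr\sum_{\mathbf m}\|\Psi_{\mathbf m}\|^2\sum_{y>\sqrt r\|\Psi_{\mathbf m}\|/2\eta}y^{\beta-2}\le C\eta^{2-\beta}. \tag{14}
$$

*Other sectors.* Each of them has some $j$ with $t_j\ge\eta$. Since $r^{\beta/2}=1/n$, their total contribution is at most

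$$
\frac1n\sum_j\mathbb E_{\mathbb Q_N}\big[t_j^{-\beta};\,t_j\ge\eta\big]\le\eta^\beta+\eta^{-\beta}\max_j\mathbb Q_N(\eta\le t_j\le1/\eta). \tag{15}
$$

As $N\to\infty$, the law of $q=\mathbf m-N\epsilon$ under $\mathbb Q_N$ tends to $p_\beta$ in total variation. The vector Φ is a multiple of $1\wedge\dots\wedge x^{N-2}$. The limit theorem for $N$ and for $N-1$ therefore gives, at fixed $q$,

$$
\log t_j={\rm const}+\tfrac12I(\sigma_{q-e_j+\epsilon})-\tfrac12I(\sigma_q)+o(1)={\rm const}-Z_j+o(1).
$$

Here $Z_j=I(\sigma_q,\sigma_{e_j-\epsilon})$ is the electrostatic potential of the $j$th band relative to the mean. The constants may depend on $N$ and $j$, but not on $q$.

If $\Sigma>0$, many scales of the Cantor set contribute to the fluctuations of $Z_j$. We show in Appendix B that then, for every $L>0$,

$$
\sup_{j,\,z}\ \mathbb P(|Z_j-z|\le L)\le C_L\,k^{-1/2}. \tag{16}
$$

Equations (14)–(16) yield

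$$
\Gamma(F)\le C\eta^{2-\beta}+\eta^\beta+C_\eta k^{-1/2}.
$$

Letting $k\to\infty$ and then $\eta\to0$ gives $\Gamma(F)\to0$, which is the required contradiction. ∎

## VI. Concluding remarks

With two bands, the integrality of the filling numbers changes the variance of the trace by a finite factor. When generic many-band spectra shrink to a set $K$ of zero length, it produces a phase transition at $\beta=2\dim K$. The unitary and symplectic classes freeze on every such set.

Three limitations should be noted. First, the limit $N\to\infty$ is taken before the number of bands grows, and freezing concerns particular dimensions $N$, as part (3) of Theorem 1 shows it must when $\dim K>0$. Second, sets of positive length are covered by part (1) for $\beta<2$, but we do not decide whether they freeze for larger β. Third, the critical value $\beta=2\dim K$ is settled only for the sets $K_\lambda$ and, through Eq. (7), for sets with $\mathcal M^{\beta/2}(K)=0$.

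Theorem 2 parallels the vanishing of the signed Riesz capacity of non-integer order $s$ on sets of finite $s$-dimensional measure [20]. This suggests that, for $\beta<2$, freezing is characterized by that capacity with $s=\beta/2$. We have not proved this.

## Appendix A: Proof of Lemma 1

(a) The two parts of Eq. (4) involve mutually orthogonal projections of τ, so it suffices to treat the lattice part. Let $\tau'$ be the projection of τ on the span of Λ. Completing the square gives $e^{I(\tau')/2\beta}\,\Theta(-\tau'/\beta)/\Theta(0)$, where $\Theta(c)=\sum_{\ell\in\Lambda+c}e^{-\beta I(\ell)/2}$. By Poisson summation, Θ has positive Fourier coefficients, so the ratio is at most one.

(b) This is the Cameron–Martin formula on $W$, combined with a change of the summation variable on Λ.

(c) Again it suffices to treat a lattice. Take the weight to be $e^{-Q}$, where $Q$ is any positive definite quadratic form. Let $\ell\in\Lambda$ and $\ell'\in\Lambda+c$ be independent, and put $\ell_\pm=\ell'\pm\ell$.

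The pair $(\ell_+,\ell_-)$ ranges over all pairs of points of $\Lambda+c$ that are congruent modulo $2\Lambda$. Its weight is $e^{-Q(\ell_+)/2}e^{-Q(\ell_-)/2}$. For a linear functional χ and real α,

$$
\cos\chi(\ell)-\cos[\chi(\ell')-\alpha]=2\sin\frac{\chi(\ell_+)-\alpha}2\,\sin\frac{\chi(\ell_-)-\alpha}2 .
$$

The expectation of the right side is a positive multiple of a sum of squares, one for each congruence class. Optimizing over α gives $\mathbb Ee^{i\chi(\ell)}\ge|\mathbb Ee^{i\chi(\ell')}|$. The case $c=0$ gives nonnegativity.

(d) If $Q'-Q$ is positive definite, then $e^{-Q}$ is a Gaussian mixture of translates of $e^{-Q'}$. Part (c) gives the monotonicity in the quadratic form, and the semidefinite case follows by continuity. Monotonicity in β follows, being obvious for the Gaussian factor.

Finally, let $W\oplus\Lambda\subset W'\oplus\Lambda'$. Then $W\subset W'$. Let $W''$ be the span of the projection of Λ on $W'$. It is finite-dimensional and orthogonal to $W$, and $\Lambda\subset W''\oplus\Lambda'$. Dropping a Gaussian factor gives

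$$
\varphi_{W'\oplus\Lambda'}\le\varphi_W\,\varphi_{W''\oplus\Lambda'} .
$$

The Gaussian measure on $W''\oplus\Lambda'$, conditioned on a coset of Λ, is a shifted lattice Gaussian. Hence $\varphi_{W''\oplus\Lambda'}\le\varphi_\Lambda$ by (c). ∎

## Appendix B: Spread of the potential of a band

We prove Eq. (16) under the assumption $\Sigma>0$. Constants may depend on λ and Σ, but not on $k$ or $j$. We may assume that $k$ is large.

Let $\omega_j$ and $\omega_F$ be the equilibrium measures, without external field, of $F_j$ and of $F$. Put $\tau=\omega_j-\omega_F$, and let $u$ be the logarithmic potential of $\omega_j$. For neutral ν on $F$ one has $I(\nu,\tau)=\int u\,d\nu$. Since $\tau-\sigma_{e_j-\epsilon}\in W(F)$,

$$
\mathcal N[\tau]=\xi[\tau]+Z_j .
$$

*Removing the Gaussian part.* The function $u$ is constant on $F_j$, and $|u'|\le C/(r|i-j|)$ on $F_i$. On each band subtract a constant from $u$, and extend the result to a planar neighborhood of radius $cr$, with compact support there. These neighborhoods are disjoint, and the total Dirichlet integral is at most $C\sum_{i\ne j}|i-j|^{-2}$. By Eq. (3), $\xi[\tau]$ has bounded variance. Therefore

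$$
0\le\mathbb Ee^{itZ_j}\le C\varphi_{G(F)}(t\tau),\qquad|t|\le1. \tag{B1}
$$

*One contribution from each scale.* Let $1\le l\le k/2$. Among the intervals of generation $l$, take the sibling of the one that contains the $j$th interval of generation $k$. Inside this sibling choose an interval of generation $l+l_0$, where $l_0$ is fixed below.

Let $A_l$ be the union of the bands of $F$ that belong to the chosen interval. Denote its convex hull by $[a_l,b_l]$, and put $R_l=b_l-a_l\asymp\lambda^{l+l_0}$. The distance from $A_l$ to $F_j$, and to each $A_{l'}$ with $l'>l$, is comparable to $\lambda^l$.

Let $\nu_l$ have the unshifted Gaussian law on the lattice $\Lambda(A_l)$. By self-similarity, $\mathbb EX_{A_l}^2\ge\Sigma\lambda^{2(l+l_0)}$. By Eq. (7) at $\beta=2$, the Gaussian part of $X_{A_l}$ has variance at most $|A_l|^2/\beta$. This is $o(R_l^2)$ as $k\to\infty$, uniformly in $l$, because $2\lambda<1$. Hence $\int x\,d\nu_l$ has standard deviation at least $cR_l$.

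On $[a_l,b_l]$ one has $|u'|\asymp\lambda^{-l}$ and $|u''|\le C\lambda^{-2l}$. Replace $u$ by a tangent line, and bound the remainder using Eq. (3) and Lemma 1(a). It follows that

$$
\zeta_l=\int u\,d\nu_l
$$

has standard deviation at least $c\lambda^{l_0}-C\lambda^{2l_0}$, with $c$ and $C$ independent of $l_0$. Fix $l_0$ large. Then

$$
\mathbb E\zeta_l^2\ge c,\qquad\mathbb E\zeta_l^4\le C. \tag{B2}
$$

*Decoupling the scales.* Define

$$
h_l(x)=\int(x-y)_+\,d\nu_l(y),\qquad M_l^2=R_l^{-2}h_l(b_l)^2+R_l^{-3}\int_{a_l}^{b_l}h_l^2\,dx .
$$

This is a quadratic form in $\nu_l$, and $\mathbb EM_l^2\le C$ by Eq. (3) and Lemma 1(a).

For smooth φ, integration by parts gives

$$
\int\phi\,d\nu_l=-\phi'(b_l)h_l(b_l)+\int_{a_l}^{b_l}\phi''h_l\,dx .
$$

Applying this in both variables of the logarithmic kernel, we find $|I(\nu_l,\nu_{l'})|\le C\lambda^{|l-l'|}M_lM_{l'}$ for $l\ne l'$. Consequently, as quadratic forms,

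$$
I\Big(\sum_l\nu_l\Big)\le\sum_l\big[I(\nu_l)+C_1M_l^2\big].
$$

Restrict the field to the lattice $\bigoplus_l\Lambda(A_l)\subset G(F)$, and then replace $I$ by this larger form. By Lemma 1(d),

$$
\varphi_{G(F)}(t\tau)\le\prod_l\mathbb E_l'\cos(t\zeta_l), \tag{B3}
$$

where $\mathbb E'_l$ refers to the law of $\nu_l$ reweighted by $e^{-\beta C_1M_l^2/2}$.

The reweighting preserves the bounds (B2), with new constants. For the fourth moment, this is because the normalizing factor is bounded below, by Jensen's inequality. For the second moment, use

$$
\mathbb E[\zeta_l^2;\,M_l^2\le A]\ge\mathbb E\zeta_l^2-\big(\mathbb E\zeta_l^4\;\mathbb EM_l^2/A\big)^{1/2}
$$

with a large fixed $A$. Thus $0\le\mathbb E'_l\cos(t\zeta_l)\le1-ct^2$ for $|t|\le t_0$, where $t_0>0$ is fixed.

Equations (B1) and (B3) now give $|\mathbb Ee^{itZ_j}|\le Ce^{-ckt^2}$ for $|t|\le t_0$. Esseen's inequality [21],

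$$
\sup_z\mathbb P(|Z-z|\le L)\le C(L,t_0)\int_{-t_0}^{t_0}|\mathbb Ee^{itZ}|\,dt,
$$

yields Eq. (16). ∎
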